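\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[noabbrev,capitalise]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\sign}{\operatorname{sign}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\eps}{\varepsilon}

\title{\bf Asymptotically Optimal Model-free Sign Estimation with Any Number of Replicates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
High-throughput screenings measure each of many effects a small number $R$ of times. Loper and Regier showed that sign errors can be controlled without a noise model if the replicates are independent and each measurement has the correct sign with probability at least $q$. We determine how many signs can be discovered under this assumption, which allows the replicates to have different distributions. We give a method based on linear programming that controls the type S error proportion in finite samples when the parameters fall into independent blocks of bounded size. If the parameters are drawn independently from any fixed population, then at all but at most one target level it makes asymptotically as many discoveries as any valid procedure. We also find the exact discovery boundary in a sparse model, in which rare signals are equally often positive and negative and the other parameters share a noise law with fair signs. The same method attains this boundary. For $q<1/2$, and for $q=1/2$ with $R\le3$, having no noise model costs exactly one replicate. For $q=1/2$ and $R\ge4$ equally informative replicates, with $n^{1-\gamma}$ signals among $n$ parameters, it costs nothing if $\gamma\le R/(R+3)$ and one replicate if $\gamma\ge(R-1)/(R+1)$.
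\end{abstract}

\section{Introduction}

Consider $n$ nonzero treatment effects $\theta_1,\ldots,\theta_n$, each observed through $R\ge2$ independent measurements $\X_i=(X_i^{(1)},\ldots,X_i^{(R)})$. In a high-throughput screening, $n$ may exceed a million, $R$ is rarely more than a handful, and the noise is poorly understood. The goal is to report the signs of as many effects as possible while keeping the proportion of wrong signs below a target $\beta$. A reported sign is called a discovery, and a wrong one is called a type S error \citep{gelman}.

\citet{loper} approached this problem through a single condition on the noise. They call a measurement $q$-faithful if it has the correct sign with probability at least $q$. Their Sort, Select, Estimate (SSE) method ranks the parameters using some of the replicates, and bounds the number of errors by counting how often the held-out replicates disagree. They found SSE to be conservative and suggested that this might be the price of working without a model. It was not known how large that price must be, whether holding out replicates is the right way to use faithfulness, or what to do with more than two replicates.

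This article answers these questions. Throughout, as in the analysis of SSE, the replicates are not required to be identically distributed.

We propose a method called Bound, Select, Estimate (BSE; \cref{sec:method}). It finds every assignment of signs that could have produced the data through faithful measurements, and reports the longest list that is accurate under all of them. For every $n$, $R$, and $q$, BSE controls the type S error proportion with prescribed probability, provided that the parameters fall into independent blocks of bounded size (\cref{sec:control}).

We next show that BSE is optimal for each distribution of the data separately (\cref{sec:dense}). Suppose that the parameters and their noise laws are drawn independently from an arbitrary fixed population. We give a variational formula for the largest fraction of signs that a valid procedure can discover, even one that is told the distribution of the data. BSE attains this fraction at every target level, with at most one exception. The gain over holding out can be large. In one example with two replicates, held-out signs disagree half the time on every subset, yet half of all the signs can be certified as correct. The certificate is a Bell inequality.

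We then compute the price of having no model (\cref{sec:sparse}). Suppose that a fraction $n^{-\gamma}$ of the parameters are signals, equally often positive and negative, and that the others share a noise law whose signs are fair coin tosses. Our result covers light-tailed and heavy-tailed noise and replicates of unequal quality. \Cref{tab:boundary} shows the Gaussian case. An oracle that knows the noise law can discover signals of size $\sqrt{2a\log n}$ when $a>\gamma/R$. With two or three replicates, or with any $q<1/2$, the model-free threshold is $\gamma/(R-1)$: exactly one replicate is lost. With $q=1/2$ and four or more replicates, three signs can check one another, and the oracle threshold is attained unless the signals are too sparse. BSE attains every one of these thresholds without knowing the noise, the sparsity, or the signal size. In the Gaussian regimes where one replicate is lost, we also find the limiting number of discoveries at the threshold itself.

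\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Assumption & Sparsity & Threshold for $a$\\
\midrule
Known noise law & $0<\gamma<1$ & $\gamma/R$\\[2pt]
$q<1/2$, or $q=1/2$ and $R\le3$ & $0<\gamma<1$ & $\gamma/(R-1)$\\[2pt]
$q=1/2$ and $R\ge4$ & $0<\gamma\le\frac{R}{R+3}$ & $\gamma/R$\\[3pt]
 & $\frac{R}{R+3}\le\gamma\le\frac{R-1}{R+1}$ & $(2\gamma-1)/(R-3)$\\[3pt]
 & $\frac{R-1}{R+1}\le\gamma<1$ & $\gamma/(R-1)$\\
\bottomrule
\end{tabular}
\caption{The discovery boundary for standard normal noise and about $n^{1-\gamma}$ signals equal to $\pm\sqrt{2a\log n}$, with both signs equally likely and $\beta<1/2$. Above the model-free threshold, BSE finds almost all the signals. Below it, every valid procedure makes $o(n^{1-\gamma})$ discoveries.}
\label{tab:boundary}
\end{table}

We close with three limitations (\cref{sec:discussion}). Proofs are in \cref{apdx:proofs}.

\section{Related work}

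The closest work is that of \citet{loper}, who prove asymptotic error control for SSE. An earlier version of their article also gives a finite-sample exceedance bound for a held-out replicate divided into independent modules. Neither version bounds the power of other procedures. Cross-screening \citep{bogomolov,zhao} lets two halves of the data select hypotheses for each other. The rule behind \cref{thm:window} is a leave-one-out form of this idea.

Much more is known when the null distribution has a symmetry. The false discovery rate can then be controlled by mirroring \citep{barber,dai,tian}. \citet{arias} show that assuming only symmetry costs nothing to first order in sparse models. \citet{ignatiadisroquain} combine finite-sample control under group invariance with oracle power in a sparse model with few replicates. Faithfulness supplies no such invariance, since the magnitude of a measurement may depend arbitrarily on its sign.

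\citet{roquain} determine when an unknown Gaussian null can be learned well enough to mimic an oracle. As in their work, our lower bounds exhibit two indistinguishable explanations of the data. The sparse calibration follows \citet{donoho}. \citet{abraham} obtain sharp limits at the multiple testing boundary when the noise is known.

The general techniques behind BSE are established. Bounding errors over all configurations that the data do not reject is due to \citet{genovese} and \citet{goeman}. \citet{ignatiadiswager} optimize over all priors compatible with a confidence band, for a known likelihood. Linear programming and duality give sharp bounds in many partially identified models \citep{balke,finkelstein,khan}. Our representation of faithful laws parallels the description of local hidden variable models by \citet{fine}. To our knowledge, the optimality theorem for faithful measurements, the three-sign inequality of \cref{lem:two}, and the matching construction of \cref{lem:hide} are new.

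\section{The BSE method}
\label{sec:method}

Write $s_i=\sign(\theta_i)\in\{-1,+1\}$. A \emph{procedure} uses the data, and possibly independent randomness, to select a subset $\hat S$ and a sign $\hat y_i$ for each $i\in\hat S$. We write $K_n=|\hat S|$ for the number of discoveries and $V_n=|\{i\in\hat S:\hat y_i\ne s_i\}|/\max(K_n,1)$ for the type S error proportion. BSE is given in \cref{alg:bse}.

\begin{algorithm}[t]
\caption{Bound, Select, Estimate (BSE).}
\label{alg:bse}
\begin{algorithmic}[1]
\Statex \textbf{Input:} Measurements $\X_1,\ldots,\X_n\in\RR^R$, faithfulness $q$, target $\beta$, failure probability $\alpha$, block size $M$
\State $\W\gets$ the set of plausible labelings; \textbf{if} $\W$ is empty, \Return no discoveries
\State $U_k\gets\min_{p\in\mathcal P_k}\max_{w\in\W}\sum_i(p_i^+w_i^-+p_i^-w_i^+)$ for $k=1,\ldots,n$ \Comment{Bound}
\State $k^*\gets\max\{k:U_k+\tau(k)\le\beta k\}$; \textbf{if} there is none, \Return no discoveries \Comment{Select}
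\State $p\gets$ a minimizer in line 2 for $k=k^*$
\State Independently for each $i$, report $\hat y_i=\pm1$ with probability $p_i^\pm$, else omit $i$ \Comment{Estimate}
\State \Return the set $\hat S$ of reported indices and $\boldsymbol{\hat y}$
\end{algorithmic}
\end{algorithm}

\subsection{BSE input}

BSE takes all $R$ replicates and treats them symmetrically. It also takes a faithfulness level $q\in(0,1)$, a target $\beta\in(0,1)$, a failure probability $\alpha\in(0,1)$, and a bound $M\ge1$ on the number of parameters in any one independent sub-experiment. The level $q$ enters through the following definition.

\begin{definition}
For $s\in\{-1,+1\}$, let $\C_s$ be the set of nonnegative multiples of mixtures of product laws $P_1\otimes\cdots\otimes P_R$ in which every $P_r$ gives sign $s$ probability at least $q$. A measure on $\RR^R$ is \emph{faithful} if it lies in $\C_++\C_-$, and \emph{neutral} if it lies in $\C_+\cap\C_-$.
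\end{definition}

Each such $P_r$ equals $q$ times its conditional law given sign $s$, plus $1-q$ times some other law. The probability measures in $\C_s$ are therefore exactly the mixtures of the \emph{elementary laws}
\begin{equation}\label{eq:elementary}
\bigotimes_{r=1}^R\big(q\,\delta_{y_r}+(1-q)\,\delta_{y_r'}\big),\qquad \sign(y_r)=s,\quad y_r'\in\RR.
\end{equation}

\subsection{BSE inner workings}

A \emph{box} is a product of $R$ intervals, which may be unbounded or single points. Let $N(B)=|\{i:\X_i\in B\}|$, and set
\[
L=M\log\frac{8(3n)^{2R}}{\alpha},\qquad \tau(x)=3\sqrt{Lx}+7L.
\]

\begin{definition}
A \emph{labeling} $w$ consists of weights $w_i^+,w_i^-\ge0$ with $w_i^++w_i^-=1$ for each $i$. It is \emph{plausible} if there are $\lambda_+\in\C_+$ and $\lambda_-\in\C_-$ such that
\begin{equation}\label{eq:plausible}
\Big|\sum_{i:\,\X_i\in B}w_i^s-\lambda_s(B)\Big|\le\tau(N(B))\quad\text{for both signs $s$ and all boxes $B$.}
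\end{equation}
\end{definition}

Let $\mathcal P_k$ be the set of reporting probabilities $p_i^+,p_i^-\ge0$ with $p_i^++p_i^-\le1$ and $\sum_i(p_i^++p_i^-)=k$. Line 2 finds the randomized list of expected length $k$ with the fewest errors in the worst plausible case. Line 3 takes the longest list that meets the target, with a margin for the randomization in line 5.

These steps are finite linear programs. In each coordinate, zero and the observed values cut the line into at most $n+2$ open gaps. Collapse each gap to one of its points. This map preserves signs and fixes the data, and the preimage of a box is a box, so it carries any solution $\lambda_\pm$ of \eqref{eq:plausible} to another. We may thus take $\lambda_s$ to be a nonnegative combination of at most $(2n+3)^{2R}$ elementary laws on a grid, and at most $(2n+3)^{2R}$ boxes need checking. Hence $\W$ is a polytope. Dualizing the inner maximum expresses $U_k$ as a linear program of size $n^{O(R)}$.

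\section{Analysis of BSE's error control}
\label{sec:control}

\begin{theorem}\label{thm:control}
Suppose that, for each $i$, the $R$ measurements of $\theta_i\neq0$ are independent and $q$-faithful. Suppose also that the parameters can be partitioned into blocks of size at most $M$ whose data are mutually independent. Then, for every $n$, the true labeling $w_i^s=\II(s_i=s)$ is plausible with probability at least $1-\alpha/2$, and BSE satisfies
\[
\PP(V_n>\beta)\le\alpha.
\]
\end{theorem}

\begin{remark}
The blocks need not be known. The directional false discovery rate $\EE[V_n]$ is at most $\beta+\alpha$. Maximizing over $\W$ also bounds the errors of all lists at once, including lists chosen after inspecting every replicate.
\end{remark}

\begin{remark}
Suppose that some effects are exactly zero, and that their measurements take each sign with probability at least $q$. Apply \cref{thm:control} once with all of them labeled positive and once with all of them labeled negative. Even if every report about a zero effect is an error, the error proportion is then at most $2\beta$ with probability at least $1-2\alpha$.
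\end{remark}

\begin{remark}
BSE does not average replicates, because averaging can destroy faithfulness. A measurement that is uniform on $\{1,-3\}$ is $1/2$-faithful for a positive effect, but the average of two independent copies is positive with probability $1/4$.
\end{remark}

\section{Analysis of BSE's power}

A \emph{population} is a pair $\pi=(\pi_+,\pi_-)$ with $\pi_s\in\C_s$ whose sum $\mu=\pi_++\pi_-$ is a probability measure. We call $\mu$ the \emph{data law}. In this section the pairs $(s_i,\X_i)$ are independent, with $\PP(s_i=s,\X_i\in\cdot)=\pi_s(\cdot)$. Each parameter may have its own noise law in each replicate. \Cref{thm:control} applies after conditioning on the signs and on these laws. We let $n\to\infty$ with $R$, $q$, $\beta$, and $M$ fixed, and we run BSE with $\alpha=1/n$.

\subsection{Certificates}

We first describe a general way to bound errors by observable quantities.

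\begin{definition}
A \emph{rule} is a pair of measurable functions $\phi^+,\phi^-\ge0$ on $\RR^R$ with $\bar\phi=\phi^++\phi^-\le1$. It reports sign $s$ at $x$ with probability $\phi^s(x)$. A bounded function $h$ is a \emph{certificate} for $\phi$ if
\[
\int\phi^{-s}\,dP\le\int h\,dP\quad\text{for both signs $s$ and all $P\in\C_s$.}
\]
\end{definition}

It suffices to check this for elementary laws. The inequality behind SSE says that $q^{-1}\II(|x_1|>t,\ \sign x_2\ne\sign x_1)$ is a certificate for reporting $\sign x_1$ when $|x_1|>t$. A \emph{step function} is a finite linear combination of indicators of boxes. The next lemma shows that BSE exploits every certificate of this form without being told about it.

\begin{lemma}\label{lem:cert}
Let $h$ be a certificate for $\phi$, with $\phi^{-s}-h=\sum_jc_{s,j}\II_{B_{s,j}}$ for finitely many boxes $B_{s,j}$. Put
\[
D=\sum_i\bar\phi(\X_i),\qquad \mathcal E=\sum_ih(\X_i)+\sum_{s,j}|c_{s,j}|\,\tau(N(B_{s,j})).
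\]
If $\W$ is nonempty, then $U_k\le\mathcal E+\frac12(k-D)_+$ for all $k\le n$.
\end{lemma}

Two certificates will determine the sparse boundary. The first holds out one replicate, as SSE does. The second holds out nothing.

\begin{lemma}\label{lem:two}
Fix a sign $s$ and intervals $I_1,\ldots,I_R$ of numbers with sign $s$. Let $g_r=\II(x_r\in I_r)$ and $\sigma_r=2\,\II(\sign x_r=s)-1$. Consider the rule with $\phi^s=\prod_rg_r$ and $\phi^{-s}=0$.
\begin{enumerate}
\item[(a)] For each $r$, the function $q^{-1}\II(\sign x_r\ne s)\prod_{j\ne r}g_j$ is a certificate.
\item[(b)] If $q=1/2$, $R\ge3$, and $J=\{R-2,R-1,R\}$, then $\phi^s-H$ is a certificate, where
\[
H=\Big(\prod_{r\notin J}g_r\Big)\Big(\prod_{r\in J}\sigma_r-\sum_{r\in J}(1-g_r)\prod_{j\in J\setminus\{r\}}\sigma_j\Big).
\]
\end{enumerate}
\end{lemma}

In part (b), the product of three signs can have positive mean only if the true sign is $s$. The subtracted terms remove the contribution of parameters whose measurements miss the intervals. Thus $H$ gives a lower bound on the number of correct discoveries.

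\subsection{Optimality for every population}
\label{sec:dense}

Fix a data law $\mu$. For $d\in[0,1]$, define
\[
e(d)=\inf\Big\{\int h\,d\mu:\ h\text{ is a certificate for }\phi,\ \int\bar\phi\,d\mu=d\Big\},
\]
where $\phi^+$, $\phi^-$, and $h$ range over step functions. Let
\[
d^*=\sup\{d\in[0,1]:e(d)\le\beta d\}.
\]
This is the largest fraction of signs that certificates can justify. The next theorem shows that no other argument can justify more.

\begin{theorem}\label{thm:optimal}
Fix $R\ge2$, $q\in(0,1)$, and any population, with data law $\mu$.
\begin{enumerate}
\item[(a)] For every $\beta\in(0,1)$ and $d\in(d^*,1]$, there are $\delta>0$ and a population with the same data law under which every procedure satisfies
\[
\PP(K_n\ge dn,\ V_n\le\beta+\delta)\to0.
\]
\item[(b)] For every $\beta\in(0,1)$ other than $\beta_0=\inf_{d>0}e(d)/d$, BSE satisfies $K_n/n\to d^*$ in probability.
\end{enumerate}
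\end{theorem}

The distribution of $K_n$ depends only on $\mu$. So by (a), any procedure with $V_n\le\beta+o_P(1)$ under all populations has $K_n/n\le d^*+o_P(1)$.

\begin{example}
Let $R=2$ and $q=1/2$. Draw $\theta_i$ uniformly from $\{\pm1,\pm2\}$ and let $X_i^{(1)}=\theta_i$. Choose the sign of $X_i^{(2)}$ by a fair coin. Let $|X_i^{(2)}|=|\theta_i|$ unless both measurements are negative, in which case $|X_i^{(2)}|=3-|\theta_i|$. The sign of each replicate is then a fair coin independent of the other replicate. On any subset chosen from one replicate, the expected sign disagreement proportion is $1/2$, as it would be for pure noise.

Now report the common sign whenever the two replicates agree, and let $h$ be the indicator of the complement of the eight-point support of $\mu$. An elementary law under which this rule can err is uniform on the corners of a rectangle with one corner in each quadrant, and its error probability is $1/4$. Some corner lies outside the support, since equal magnitudes at three corners force equal magnitudes at the fourth. So $h$ is a certificate, and $e(1/2)=0$. At every target level, BSE discovers at least a fraction $1/2-o_P(1)$ of the signs.

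If signs are read as measurement settings and magnitudes as outcomes, this $\mu$ is the box of \citet{popescu}, and the certificate is the Bell inequality of \citet{chsh}.
\end{example}

\subsection{The price of having no model in sparse screenings}
\label{sec:sparse}

We now let the population change with $n$. Assume $q\le1/2$. Fix $\gamma\in(0,1)$, put $\eps=n^{-\gamma}$, and let
\begin{equation}\label{eq:sparse}
\pi_s=\frac{1-\eps}{2}\,Q+\frac{\eps}{2}\,G^s,\qquad Q=\bigotimes_{r=1}^RF_r,\qquad G^s=\bigotimes_{r=1}^RG_r^s\in\C_s.
\end{equation}
Each $F_r$ is \emph{fair}, meaning that it gives each sign probability $1/2$. The component $Q$ represents effects too small to influence their measurements. We call the other parameters \emph{signals}. All these laws may depend on $n$, and none is known to BSE.

\begin{definition}\label{def:capacity}
The screening \eqref{eq:sparse} has \emph{capacity} $\psi$ if the following hold for every $\beta\in(0,1/2)$.
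\begin{enumerate}
\item[(a)] BSE satisfies $K_n/(n\eps)\to\psi/(1-2\beta)$ in probability, and it reports the correct signs of at least $(\psi-o_P(1))n\eps$ signals.
\item[(b)] For every $x>\psi/(1-2\beta)$, there is another sequence of populations under which every procedure satisfies $\PP(K_n\ge xn\eps,\ V_n\le\beta)\to0$, and the total variation distance between the two laws of $(\X_1,\ldots,\X_n)$ tends to zero.
\end{enumerate}
\end{definition}

Part (b) implies that no procedure that controls $V_n$ asymptotically, uniformly over populations, makes more discoveries than BSE to first order. The factor $1/(1-2\beta)$ arises because a correct list can be lengthened with guesses until its error proportion reaches $\beta$.

We say that the replicates have \emph{strengths} $a_1\ge\cdots\ge a_R>0$ if, for each $r$ and $s$, there is an interval $I_r^s$ of numbers with sign $s$ such that
\begin{equation}\label{eq:strength}
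G_r^s(I_r^s)\to1,\qquad F_r(I_r^s)\le n^{-a_r+o(1)},\qquad G_r^s\le n^{a_r+o(1)}F_r\ \text{ on }I_r^s.
\end{equation}
For example, shifts by $\pm\vartheta$ have strength $a$ for standard normal noise with $\vartheta=\sqrt{2a\log n}$. They also have strength $a$ for Student's t noise with $m$ degrees of freedom and $\vartheta=n^{a/(m+1)}$. In both cases, take intervals of radius $(\log n)^{1/4}$ about $\pm\vartheta$.

Write $A_k=a_1+\cdots+a_k$. An oracle that knows the laws and sees the $k$ strongest replicates can report $s$ on $I_1^s\times\cdots\times I_k^s$. It finds almost all the signals, with a vanishing error proportion, when $\gamma<A_k$.

\begin{theorem}\label{thm:boundary}
Let $R\ge2$ and $0<q\le1/2$, and assume \eqref{eq:sparse} and \eqref{eq:strength}. Define
\[
\gamma^*=\begin{cases}
A_{R-1}&\text{if }q<1/2\text{ or }R\le3,\\[3pt]
\operatorname{median}\Big\{A_{R-1},\ \dfrac{1+A_{R-3}}{2},\ A_R\Big\}&\text{if }q=1/2\text{ and }R\ge4.
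\end{cases}
\]
The screening has capacity $1$ if $\gamma<\gamma^*$ and capacity $0$ if $\gamma>\gamma^*$.
\end{theorem}

Equal strengths give \cref{tab:boundary}. For the impossibility statement, we must explain the signals as lucky measurements of parameters whose signs are unknowable. This disturbs the rest of the data law, and the disturbance must itself be explained by faithful measurements. The next lemma does so, up to an error that vanishes in the first case of \cref{thm:boundary}.

\begin{lemma}\label{lem:hide}
Let $q\le1/2$, and let $Q=\bigotimes_rF_r$ with each $F_r$ fair. For each $r$ and $s$, let $u_r^s$ be a probability law on numbers of sign $s$, with $u_r^s\le\Lambda_rF_r$. Write $\Lambda^{(k)}$ for the largest product of $k$ of the numbers $\Lambda_1,\ldots,\Lambda_R$, and let $\nu=\sum_s\bigotimes_ru_r^s$. There is a constant $c$, depending only on $R$ and $q$, such that
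\[
\nu+bQ=\zeta_0+\zeta_1+\rho,
\]
where $|b|\le c\Lambda^{(R-1)}$, $\zeta_0$ is neutral, $\zeta_1$ is faithful with $\zeta_1\le c\Lambda^{(R-1)}Q$, and $\rho$ is a signed measure of total mass zero. If $q<1/2$ or $R\le3$, then $\rho=0$. Otherwise, $\int(d\rho/dQ)^2\,dQ\le c\Lambda^{(R-3)}$.
\end{lemma}

Because this lemma loses only constant factors, it also resolves the transition from capacity $0$ to capacity $1$.

\begin{theorem}\label{thm:window}
Let $R\ge2$ and $0<q\le1/2$. In \eqref{eq:sparse}, let $F_r=\mathcal N(0,1)$ and $G_r^s=\mathcal N(s\vartheta,1)$, where
\[
\sqrt{R-1}\,\vartheta=\sqrt{2\log(1/\eps)}+z
\]
for a fixed $z\in\RR$. Suppose that $q<1/2$, or $R\le3$, or $\gamma>(R-1)/(R+1)$. Then the screening has capacity
\[
\Psi(z)=\PP\Big(\sum_{r=1}^RZ_r-\min_rZ_r>-z\sqrt{R-1}\Big),
\]
where $Z_1,\ldots,Z_R$ are independent standard normal variables.
\end{theorem}

\begin{remark}
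The replicate that is lost is each parameter's least favorable one. Discarding a replicate chosen in advance would replace $\Psi(z)$ by the smaller normal probability $\Phi(z)$. For $R=2$ and $z=0$, these are $3/4$ and $1/2$.
\end{remark}

\begin{remark}
\citet{loper} note that the data cannot confirm a choice of $q$. In \cref{thm:boundary,thm:window}, all fixed $q<1/2$ give the same capacity, and so does $q=1/2$ when $R\le3$. In these screenings a cautious choice of $q$ costs at most one replicate, and with two or three replicates it costs nothing to first order.
\end{remark}

\begin{remark}
The balance between positive and negative signals matters when $R=3$ and $q=1/2$. If all the signals are positive, the certificate of \cref{lem:two}(b) already has mean $o(\eps)$ with three replicates when $\gamma<A_3$. With both signs present, a fourth replicate is what separates the two groups.
\end{remark}

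\section{Discussion}
\label{sec:discussion}

Counting disagreements with a held-out replicate is one certificate among many. Taken together, certificates give exactly what faithfulness allows, and a single method can use them all. These results have three limitations.

First, BSE is designed to establish what is possible. Its linear programs have polynomial size for fixed $R$ but would be very large for a real screening, and its constants are conservative. We have not run it on simulated or real data. The certificates of \cref{lem:two} take linear time to evaluate and may be a better starting point for software.

Second, error control holds in finite samples and with dependent blocks, but the optimality results are asymptotic and assume independent parameters. The lower bounds use populations in which the replicates of a parameter can have different laws. They do not constrain procedures that assume identical replicates or symmetric noise.

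Third, the explicit boundary assumes that the parameters other than the signals share one noise law with exactly fair signs. The gain from \cref{lem:two}(b) relies on this fairness, and \cref{thm:boundary} shows that it disappears for every $q<1/2$. \Cref{thm:optimal} needs no such condition, but its answer is variational.

\appendix
\crefalias{section}{appendix}
\section{Proofs}
\label{apdx:proofs}

\subsection{Error control}

We use Bernstein's inequality in the following form. If independent centered variables are bounded by $M$ in absolute value and have total variance at most $v$, their sum exceeds $\sqrt{2v\ell}+M\ell$ with probability at most $e^{-\ell}$.

\begin{proof}[Proof of \cref{thm:control}]
Put $\ell=L/M$, and note that $L\ge\ell\ge2R$. Let $\lambda_s\in\C_s$ be the sum of the laws of the $\X_i$ with $s_i=s$. Let $N_s(B)$ count those $\X_i$ that lie in $B$.

Each one-dimensional marginal of $\lambda_++\lambda_-$ has mass $n$. Its quantiles split the line into at most $2n-1$ pieces, each a single point or an open interval of mass at most $1$. Call a box \emph{regular} if each of its sides is a union of pieces. There are at most $(3n)^{2R}$ regular boxes. The count $N_s(B)$ is a sum of independent block counts in $[0,M]$, with variance at most $M\lambda_s(B)$. So with probability at least $1-4(3n)^{2R}e^{-\ell}=1-\alpha/2$,
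\[
|N_s(B)-\lambda_s(B)|\le\sqrt{2L\lambda_s(B)}+L
\]
for both signs and all regular boxes. Assume that this event holds.

Any box $B$ lies between two regular boxes (the inner one possibly empty) whose $\lambda_s$-masses differ by at most $2R\le L$. Hence $x=|N_s(B)-\lambda_s(B)|$ is at most $\sqrt{2L(\lambda_s(B)+L)}+2L$. Since $\lambda_s(B)\le N(B)+x$,
\[
x\le\sqrt{2LN(B)}+\sqrt{2L(x+L)}+2L\le\sqrt{2LN(B)}+\frac x2+\frac{7L}2.
\]
Thus $x\le\tau(N(B))$, and the true labeling is plausible.

Now condition on data for which the true labeling is plausible and $k^*$ exists. The variables $\xi_i=\II(i\in\hat S,\ \hat y_i\ne s_i)-\beta\,\II(i\in\hat S)$ are independent and lie in $[-\beta,1-\beta]$. Their total variance is at most $k^*$, and their total mean is at most $U_{k^*}-\beta k^*\le-\tau(k^*)$. As $\tau(k^*)\ge\sqrt{2k^*\ell}+\ell$, the event $\{V_n>\beta\}=\{\sum_i\xi_i>0\}$ has conditional probability at most $e^{-\ell}\le\alpha/2$.
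\end{proof}

\subsection{Certificates}

\begin{proof}[Proof of \cref{lem:cert}]
Put $p_i^s=\phi^s(\X_i)$. Let $w\in\W$, with measures $\lambda_\pm$ as in \eqref{eq:plausible}. Since $w_i^++w_i^-=1$,
\begin{align*}
\sum_{i,s}w_i^sp_i^{-s}-\sum_ih(\X_i)&=\sum_s\sum_iw_i^s\,(\phi^{-s}-h)(\X_i)\\
&\le\sum_s\int(\phi^{-s}-h)\,d\lambda_s+\sum_{s,j}|c_{s,j}|\,\tau(N(B_{s,j})).
\end{align*}
Both integrals are nonpositive, so the worst-case error of $p$ is at most $\mathcal E$. If $k\le D$, scale $p$ by $k/D$, which does not increase the error. If $k>D$, add total weight $k-D$, increasing $p_i^+$ and $p_i^-$ by equal amounts for each $i$. This adds exactly $(k-D)/2$ to the error under every labeling.
\end{proof}

\begin{proof}[Proof of \cref{lem:two}]
Consider product laws whose factors are all $q$-faithful for the same sign. We must show that $\EE h\ge\EE\phi^s$ when that sign is $-s$, and that $\EE h\ge0$ when it is $s$.

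In (a), $h\ge0$. When the sign is $-s$, independence gives $\EE h\ge\EE\prod_{j\ne r}g_j\ge\EE\phi^s$.

In (b), put $m_r=\EE\sigma_r$ and $\bar g_r=\EE g_r$. Then $\EE H=Y\prod_{r\notin J}\bar g_r$, where
\[
Y=\prod_{r\in J}m_r-\sum_{r\in J}(1-\bar g_r)\prod_{j\in J\setminus\{r\}}m_j.
\]
When the sign is $-s$, every $m_r\le0$. The triple product is then nonpositive and the pair products are nonnegative, so $\EE H\le0$. When the sign is $s$, every $m_r\in[0,1]$, and each pair product is at least the triple product. Therefore
\[
Y\le\Big(\prod_{r\in J}m_r\Big)\Big(1-\sum_{r\in J}(1-\bar g_r)\Big)\le\prod_{r\in J}m_r\bar g_r\le\prod_{r\in J}\bar g_r,
\]
and $\EE H\le\EE\phi^s$.
\end{proof}

\subsection{Optimality for every population}

Write $\operatorname{err}(\phi,\pi)=\sum_s\int\phi^{-s}\,d\pi_s$, and call $\int\bar\phi\,d\mu$ the \emph{mass} of $\phi$.

\begin{lemma}\label{lem:dual}
For each $d\in(0,1]$, there is a population $\pi$ with data law $\mu$ such that $\operatorname{err}(\phi,\pi)\ge e(d)$ for every measurable rule $\phi$ of mass $d$.
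\end{lemma}

\begin{proof}
Partition $\RR$ into the points of $2^{-j}\mathbb Z\cap[-j,j]$ and the open intervals that remain. Products of these pieces are the \emph{cells of level $j$}. The partitions are nested and generate the Borel sets, and the sign is constant on each piece.

\emph{A finite game.} The elementary laws \eqref{eq:elementary} induce finitely many laws on the cells of level $j$. These are indexed by $s$ and by the pieces containing $y_1,y_1',\ldots,y_R,y_R'$. Let $\Pi_j$ be the polytope of mixing weights on these indices that reproduce the $\mu$-probability of every cell. It is nonempty because $\mu$ is faithful. For a rule $\phi$ that is constant on cells, linear programming duality gives
\[
\max_{\pi\in\Pi_j}\operatorname{err}(\phi,\pi)=\min\Big\{\int h\,d\mu:\ h\text{ is a certificate for $\phi$ and is constant on cells}\Big\}.
\]
This is at least $e(d)$ if $\phi$ has mass $d$. By the minimax theorem, a single $\pi^j\in\Pi_j$ satisfies $\operatorname{err}(\phi,\pi^j)\ge e(d)$ for all such rules.

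\emph{Passing to the limit.} Let $\mu_r$ be the $r$th marginal of $\mu$. Draw a sign $S$ and $2R$ pieces from $\pi^j$. Then draw $Y_r$ and $Y_r'$ from $\mu_r$ conditioned on their respective pieces. For every piece $I$,
\[
q\,\PP(Y_r\in I)+(1-q)\,\PP(Y_r'\in I)=\mu_r(I).
\]
So pieces of measure zero are never drawn, and the laws of $Y_r$ and $Y_r'$ are at most $\mu_r/\min(q,1-q)$ for every $j$. The joint laws of $(S,Y_1,Y_1',\ldots,Y_R,Y_R')$ are therefore tight. Pass to a weakly convergent subsequence, whose limit obeys the same marginal bounds.

Every Borel indicator can be approximated in $L^1(\mu_r)$ by continuous $[0,1]$-valued functions. By the marginal bounds, the probabilities of all products of Borel sets thus converge. In particular, $\sign(Y_r)=S$ almost surely in the limit. The limit therefore defines a population $\pi$ through \eqref{eq:elementary}, and $\pi_s^j(B)\to\pi_s(B)$ for every cell $B$ of every level. It follows that $\pi_++\pi_-=\mu$, and that $\operatorname{err}(\phi,\pi)\ge e(d)$ for every rule of mass $d$ that is constant on the cells of some level.

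Finally, let $\phi$ be any rule of mass $d$. Its conditional expectations under $\mu$ given the cells are rules of mass $d$ that converge to $\phi$ in $L^1(\mu)$. Since $\pi_s\le\mu$, the inequality extends to $\phi$.
\end{proof}

\begin{proof}[Proof of \cref{thm:optimal}]
(a) Since $d>d^*$, we have $e(d)>\beta d$. Take $\pi$ from \cref{lem:dual}. Let $f=\min_sd\pi_s/d\mu$ be its local false sign rate \citep{stephens}, and let $t$ be a $d$-quantile of $f(\X_1)$. Report the likelier sign on $\{f<t\}$, and do so with a suitable probability on $\{f=t\}$. This gives a rule of mass $d$ and error $td-\int(t-f)_+\,d\mu$, so the latter quantity is at least $e(d)$.

For any subset $\hat S$ of size $K_n\ge dn$,
\[
\frac1{K_n}\sum_{i\in\hat S}f(\X_i)\ge t-\frac1{dn}\sum_{i=1}^n(t-f(\X_i))_+\ge\frac{e(d)}d-o_P(1).
\]
Given the data and the randomness of the procedure, the signs $s_i$ are independent, and the report about $i$ is wrong with probability at least $f(\X_i)$. Chebyshev's inequality gives $V_n\ge e(d)/d-o_P(1)$ on $\{K_n\ge dn\}$. Take $\delta=(e(d)/d-\beta)/2$.

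(b) \Cref{thm:control} applies to the population in (a), and the law of $K_n$ depends only on $\mu$. Hence $K_n/n\le d^*+o_P(1)$.

For the reverse inequality, we may assume $d^*>0$. Then $\beta\ge\beta_0$, so $\beta>\beta_0$. A convex combination of certificates is a certificate for the same combination of rules, so $e$ is convex. Also $e(0)=0$, so $e(d)/d$ decreases to $\beta_0$ as $d\downarrow0$. Any $d\in(0,d^*)$ thus lies strictly between a point $d_0$ with $e(d_0)<\beta d_0$ and a point $d_1$ with $e(d_1)\le\beta d_1$. By convexity, $e(d)<\beta d$.

Choose a step rule of mass $d$ with a step certificate $h$ such that $\int h\,d\mu<\beta d$. Since $L=O(\log n)$, the quantities in \cref{lem:cert} satisfy $D=dn+o_P(n)$ and $\mathcal E=n\int h\,d\mu+o_P(n)$. With probability tending to one, $\W$ is nonempty and $k=\lfloor dn\rfloor$ satisfies $U_k+\tau(k)\le\beta k$. Given the data, $K_n$ has mean $k^*$ and variance at most $k^*$. Thus $K_n/n\ge d-o_P(1)$. Let $d\uparrow d^*$.
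\end{proof}

\subsection{Sparse screenings}

In the tensor products below, each factor occupies the coordinate named by its subscript.

\begin{proof}[Proof of \cref{lem:hide}]
The value of $c$ may increase from line to line. Let $F_r^s$ be $F_r$ conditioned on sign $s$, and put
\[
\Delta_r=\tfrac12(F_r^+-F_r^-),\qquad \Gamma_r^s=u_r^s-F_r^s.
\]
Then $F_r^s=F_r+s\Delta_r$ and $u_r^s=F_r+s\Delta_r+\Gamma_r^s$. The signed measure $\Gamma_r^s$ gives mass zero to each sign. Necessarily $\Lambda_r\ge2$, so $|\Gamma_r^s|\le\Lambda_rF_r$. Also $|\Delta_r|=F_r$.

A \emph{monomial} is a formal product $\omega=\bigotimes_r\omega_r$ with $\omega_r\in\{F_r,\Delta_r,\Gamma_r^+,\Gamma_r^-\}$. Call a monomial other than $Q$ \emph{absorbable} if it has at most $R-1$ factors $\Gamma$ and, in the case $q=1/2$, at most one factor $\Delta$.

\emph{Step 1: absorbable monomials.} We claim that for each absorbable $\omega$ there is $t_\omega\le c\Lambda^{(R-1)}$ such that both measures $t_\omega Q\pm\omega$ are faithful and at most $2t_\omega Q$.

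Let $J$ be the nonempty set of coordinates where $\omega$ has a factor $\Gamma$ or $\Delta$. For a factor $\Gamma$, put $t_r=\Lambda_r$. For a factor $\Delta$, put $t_r=1/(1-2q)$ if $q<1/2$, and $t_r=1$ if $q=1/2$. Each $F_r\pm\omega_r/t_r$ is a probability law. It gives both signs probability at least $q$, except for the single factor $\Delta$ allowed when $q=1/2$, where it equals $F_r^\pm$. So for every $\xi\in\{-1,+1\}^J$, the product
\[
\bigotimes_{r\in J}(F_r+\xi_r\omega_r/t_r)\otimes\bigotimes_{r\notin J}F_r
\]
lies in $\C_+$ or in $\C_-$. Average it over all $\xi$ with a prescribed value $\pm1$ of $\prod_r\xi_r$. The terms indexed by nonempty proper subsets of $J$ cancel, leaving $Q\pm\omega/t_\omega$ with $t_\omega=\prod_{r\in J}t_r$. Since $|\omega|\le t_\omega Q$, the claim follows.

\emph{Step 2: monomials with $R$ factors $\Gamma$.} Expand $\nu=\sum_s\bigotimes_r(F_r+s\Delta_r+\Gamma_r^s)$ into monomials, and define
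\[
\zeta_0=\sum_s\bigotimes_r(u_r^s+F_r^{-s})=\sum_s\bigotimes_r(2F_r+\Gamma_r^s).
\]
Each factor is twice a fair law, so $\zeta_0$ is neutral. It contains no factor $\Delta$, and its monomials with $R$ factors $\Gamma$ are the same as those of $\nu$. If $q<1/2$, every monomial of $\nu-\zeta_0$ other than $Q$ is absorbable. In that case set $\zeta'=\rho=0$ and skip Step 3.

\emph{Step 3: monomials with two or more factors $\Delta$, when $q=1/2$.} Let $\tilde u_j^s=u_j^s$ if $R\ne3$, and let $\tilde u_j^s=(u_j^++u_j^-)/2$ if $R=3$. Define
\[
\zeta'=\sum_s\sum_{r<r'}F_r^s\otimes F_{r'}^s\otimes\bigotimes_{j\ne r,r'}\tilde u_j^s.
\]
Each term with index $s$ lies in $\C_s$, and $\zeta'\le c\Lambda^{(R-1)}Q$. Let $\rho$ be the part of the expansion of $\nu-\zeta'$ made up of monomials with at least two factors $\Delta$. It has total mass zero.

If $R=3$, then $\tilde u_j^s=F_j+(\Gamma_j^++\Gamma_j^-)/2$, and the monomial $\Delta_1\otimes\Delta_2\otimes\Delta_3$ cancels between the two signs in $\nu$. In both $\nu$ and $\zeta'$, the part with at least two factors $\Delta$ is therefore
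\[
\sum_{r<r'}\Delta_r\otimes\Delta_{r'}\otimes(2F_j+\Gamma_j^++\Gamma_j^-),
\]
where $j$ is the third coordinate. So $\rho=0$.

If $R\ne3$, then in both $\nu$ and $\zeta'$ the part with two factors $\Delta$ and $R-2$ factors $\Gamma$ is
\[
\sum_s\sum_{r<r'}\Delta_r\otimes\Delta_{r'}\otimes\bigotimes_{j\ne r,r'}\Gamma_j^s.
\]
So $\rho=0$ if $R=2$. If $R\ge4$, every monomial of $\rho$ has at most $R-3$ factors $\Gamma$. We have $\int(d\Delta_r/dF_r)^2\,dF_r=1$ and $\int(d\Gamma_r^s/dF_r)^2\,dF_r\le\Lambda_r|\Gamma_r^s|(\RR)\le2\Lambda_r$. The triangle inequality in $L^2(Q)$ gives $\int(d\rho/dQ)^2\,dQ\le c\Lambda^{(R-3)}$.

\emph{Step 4: assembly.} In all cases,
\[
\nu-\zeta_0-\zeta'-\rho=c_0Q+\sum_{\omega\text{ absorbable}}c_\omega\omega,
\]
where the coefficients and the number of terms are bounded in terms of $R$. Set
\[
\zeta_1=\zeta'+\sum_\omega\big(|c_\omega|t_\omega Q+c_\omega\omega\big),\qquad b=\sum_\omega|c_\omega|t_\omega-c_0.
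\]
Step 1 gives the stated properties.
\end{proof}

The next lemma reduces both remaining theorems to two conditions.

\begin{lemma}\label{lem:criteria}
In \eqref{eq:sparse}, suppose that every $G_r^s$ gives sign $s$ probability tending to one. The screening has capacity $\psi\in[0,1]$ if the following two conditions hold for every $\delta>0$.
\begin{enumerate}
\item[(U)] There are rules $\phi$ with certificates $h$, built from $O(1)$ boxes with $O(1)$ coefficients, such that $\int\bar\phi\,d\mu\ge(\psi-\delta-o(1))\eps$ and $\int h\,d\mu=o(\eps)$. Each box $B$ that is used satisfies $\mu(B)\log n=o(n\eps^2)$.
\item[(L)] There are a fixed number of weights $m_j\ge0$, and laws $u_{j,r}^s\le\Lambda_{j,r}F_r$ as in \cref{lem:hide}, such that $\sum_jm_j\bigotimes_ru_{j,r}^s\le G^s$ for both signs and $\sum_jm_j\ge1-\psi-\delta-o(1)$. In addition, one of the following holds.
\begin{enumerate}
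\item[(L1)] For all $j$, $\eps\Lambda_j^{(R)}\to0$.
\item[(L2)] For all $j$, $\eps\Lambda_j^{(R-1)}\to0$. If $q=1/2$ and $R\ge4$, then also $n\eps^2\Lambda_j^{(R-3)}\to0$.
\end{enumerate}
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Separating the signals to be hidden.} Let $\eta=2\max_{r,s}G_r^s(\sign\ne s)$, which tends to zero. Let $\bar G_r^s$ be the restriction of $G_r^s$ to sign $s$. For large $n$, the measure $G_r^s-(1-\eta)\bar G_r^s$ has mass at least $\eta/2$ on sign $s$ and at most $\eta/2$ elsewhere. Expanding the product shows that $G^s-(1-\eta)^R\bigotimes_r\bar G_r^s\in\C_s$. Every finite measure on the orthant of sign $s$ is also in $\C_s$, as a mixture of point masses. This applies to $\bigotimes_r\bar G_r^s-\sum_jm_j\bigotimes_ru_{j,r}^s$. So, with $\nu_j=\sum_s\bigotimes_ru_{j,r}^s$ and $\eps_j=\eps(1-\eta)^Rm_j/2$,
\[
\mu=(1-\eps)Q+\sum_j\eps_j\nu_j+\kappa,
\]
where $\kappa$ is faithful and has mass at most $(\psi+\delta+o(1))\eps$.

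\emph{The other population.} We construct a probability measure
\begin{equation}\label{eq:decoy}
\tilde\mu=\mu_0+\mu_1+\kappa,\qquad\mu_0\text{ neutral},\qquad\mu_1\text{ faithful},\qquad\mu_1\le o(1)\,\tilde\mu.
\end{equation}
Under (L1), take $\tilde\mu=\mu$, $\mu_0=(1-\eps)Q$, and $\mu_1=\sum_j\eps_j\nu_j$. Under (L2), apply \cref{lem:hide} to each $\nu_j$, and take
\[
\tilde\mu=\mu-\sum_j\eps_j\rho_j,\qquad
\mu_0=\Big(1-\eps-\sum_j\eps_jb_j\Big)Q+\sum_j\eps_j\zeta_{0,j},\qquad
\mu_1=\sum_j\eps_j\zeta_{1,j}.
\]
The coefficient of $Q$ tends to one and $\mu_1\le o(1)Q$, so \eqref{eq:decoy} holds. Either $\tilde\mu=\mu$, or $\mu\ge(1-\eps)Q$ gives
\[
\chi^2(\tilde\mu\,\|\,\mu)=O\Big(\eps^2\max_j\Lambda_j^{(R-3)}\Big)=o(1/n).
\]
Thus the total variation distance between $\tilde\mu^{\otimes n}$ and $\mu^{\otimes n}$ tends to zero. Form a population $\tilde\pi$ by giving half of $\mu_0$ to each sign and splitting $\mu_1+\kappa$ into parts in $\C_+$ and $\C_-$.

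\emph{Part (b) of \cref{def:capacity}.} Under $\tilde\pi$,
\[
\big|\EE[s_i\mid\X_i]\big|\le o(1)+\frac{d\kappa}{d\tilde\mu}(\X_i).
\]
The last terms are independent and lie in $[0,1]$, and $n\eps\to\infty$. Their sum over all $i$ is therefore at most $(\psi+\delta+o_P(1))n\eps$. Given the data and the randomness of any procedure, the signs are independent. Chebyshev's inequality gives
\[
K_n(1-2V_n)=\sum_{i\in\hat S}\hat y_is_i\le o(1)K_n+(\psi+\delta+o_P(1))n\eps+O_P(1)\sqrt{K_n}.
\]
On $\{V_n\le\beta\}$, this implies $K_n/(n\eps)\le(\psi+\delta)/(1-2\beta)+o_P(1)$. Choosing $\delta$ small proves (b).

\emph{Part (a).} By \cref{thm:control}, BSE has $\PP(V_n>\beta)\to0$ under $\tilde\pi$. Part (b) and the total variation bound give $K_n/(n\eps)\le\psi/(1-2\beta)+o_P(1)$ under the true population. This proves (a) when $\psi=0$.

Otherwise take $\delta<\psi$. By (U) and Chebyshev's inequality, the quantities in \cref{lem:cert} satisfy $D\ge(\psi-\delta-o_P(1))n\eps$ and
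\[
\mathcal E=n\int h\,d\mu+O_P\big(\sqrt{nv\log n}+\log n\big)=o_P(n\eps),
\]
where $v$ is the largest probability of a box that is used. Fix $0<x<(\psi-\delta)/(1-2\beta)$, so that $\frac12(x-\psi+\delta)_+<\beta x$. With probability tending to one, $\W$ is nonempty and $k=\lfloor xn\eps\rfloor$ satisfies $U_k+\tau(k)\le\beta k$. Since $K_n$ has conditional mean $k^*$ and variance at most $k^*$, and $x$ and $\delta$ are arbitrary, $K_n/(n\eps)\to\psi/(1-2\beta)$ in probability.

Finally, let $K_n'$ count the signals reported with correct signs. Condition on the data, on the output of BSE, and on the identities and signs of the signals. The remaining signs are independent fair coins, so $K_n(1-2V_n)\le K_n'+O_P(1)\sqrt{K_n}$. Since $\PP(V_n\le\beta)\to1$, we obtain $K_n'\ge(\psi-o_P(1))n\eps$.
\end{proof}

Below, we add the rules of \cref{lem:two} over disjoint boxes. The sum of their certificates is a certificate for the resulting rule.

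\begin{proof}[Proof of \cref{thm:boundary}]
Suppose first that $\gamma<\gamma^*$. Condition (L) holds for $\psi=1$ with no terms. For (U), report $s$ on $\prod_rI_r^s$, for both signs. This rule has mass at least $(1-o(1))\eps$. We check the certificate $h$ for each sign $s$ separately.

If $\gamma<A_{R-1}$, use \cref{lem:two}(a) with $r=R$. Then $\int h\,dQ\le n^{-A_{R-1}+o(1)}=o(\eps)$. Under each of $G^s$ and $G^{-s}$, the bounded function $h$ vanishes with probability tending to one. So $\int h\,d\mu=o(\eps)$. Every box has probability $O(\eps)$, and $\eps\log n=o(n\eps^2)$.

Otherwise $q=1/2$, $R\ge4$, $\gamma<A_R$, and $2\gamma<1+A_{R-3}$. Use \cref{lem:two}(b). Under $Q$, every $\sigma_r$ has mean zero, so $\int H\,dQ=0$ and $0\le\int h\,dQ\le n^{-A_R+o(1)}=o(\eps)$. The function $h$ vanishes on $\prod_rI_r^s$, which has $G^s$-probability tending to one. Because $R\ge4$, it also vanishes when $x_1\notin I_1^s$, which has $G^{-s}$-probability tending to one. So $\int h\,d\mu=o(\eps)$. All the boxes can be taken inside $\{x:x_r\in I_r^s\text{ for }r\le R-3\}$. This set has probability at most $\eps+n^{-A_{R-3}+o(1)}=o(n\eps^2/\log n)$. Thus (U) holds, and the capacity is $1$.

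Now suppose that $\gamma>\gamma^*$. Condition (U) holds for $\psi=0$ with $\phi=h=0$. For (L), use a single term: let $u_r^s$ be $G_r^s$ conditioned on $I_r^s$, and let $m_1=\min_sG^s(\prod_rI_r^s)$, which tends to one. By \eqref{eq:strength}, we can take $\Lambda^{(k)}=n^{A_k+o(1)}$. If $\gamma>A_R$, then (L1) holds. Otherwise $\gamma>A_{R-1}$, and if $q=1/2$ and $R\ge4$, then also $2\gamma>1+A_{R-3}$. So (L2) holds. The capacity is $0$.
\end{proof}

When $\gamma>A_R$, the population $\tilde\pi$ in this proof can be taken to be the true one. Knowing the laws is then of no help, which justifies the first row of \cref{tab:boundary}.

\begin{proof}[Proof of \cref{thm:window}]
Put $t=\sqrt{2\log(1/\eps)}$ and $\Xi_r(y)=z+\sum_{j\ne r}y_j/\sqrt{R-1}$. With $Z=(Z_1,\ldots,Z_R)$, we have $\Psi(z)=\PP(\max_r\Xi_r(Z)>0)$ and $\PP(\max_r\Xi_r(Z)=0)=0$. The likelihood ratio $dG_j^s/dF_j$ at the point $s(\vartheta+y_j)$ is $\exp(\vartheta^2/2+\vartheta y_j)$. Uniformly for $y$ in a bounded set,
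\begin{equation}\label{eq:lr}
\eps\prod_{j\ne r}\exp(\vartheta^2/2+\vartheta y_j)=\exp\big(t\,\Xi_r(y)+O(1)\big).
\end{equation}

Call a bounded half-open cube $T=T_1\times\cdots\times T_R$ \emph{visible} if some single $\Xi_r$ is positive on its closure. Call it \emph{hidden} if all the $\Xi_r$ are negative on its closure. Fix $\delta>0$. A sufficiently fine grid, not depending on $n$, contains finitely many visible cubes of total standard normal measure at least $\Psi(z)-\delta$. It also contains finitely many hidden cubes of total measure at least $1-\Psi(z)-\delta$. For each of these cubes, put $I_j^s=s(\vartheta+T_j)$. For large $n$, this interval consists of numbers with sign $s$.

For (U), report $s$ on $\prod_jI_j^s$, for both signs and each visible cube. This rule has mass at least $(\Psi(z)-\delta)\eps$. For each cube, use \cref{lem:two}(a) with a coordinate $r$ that makes it visible. By \eqref{eq:lr}, $\prod_{j\ne r}F_j(I_j^s)=o(\eps)$. The certificate vanishes with probability tending to one under both $G^+$ and $G^-$. So $\int h\,d\mu=o(\eps)$, and every box has probability $O(\eps)$.

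For (L), use one term for each hidden cube $T$, with weight $\PP(Z\in T)$ and with $u_j^s$ equal to $G_j^s$ conditioned on $I_j^s$. If $y$ is the upper corner of the closure of $T$, we can take
\[
\Lambda_j=\frac{\exp(\vartheta^2/2+\vartheta y_j)}{\PP(Z_j\in T_j)}=n^{\gamma/(R-1)+o(1)}
\]
in coordinate $j$. By \eqref{eq:lr}, $\eps\Lambda^{(R-1)}\to0$. If $q=1/2$ and $R\ge4$, then
\[
n\eps^2\Lambda^{(R-3)}=n^{1-\gamma(R+1)/(R-1)+o(1)}\to0
\]
by the assumption on $\gamma$. So (L2) holds, and \cref{lem:criteria} shows that the capacity is $\Psi(z)$.
\end{proof}

\end{document}
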